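# Limits of Noiseless Pooled Testing in Timely Tracking of Infections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the tracking problem of Bastopcu and Ulukus, in which people become infected and recover according to independent two-state Markov chains, and a health care provider estimates every status in real time. We ask how far their Poisson testing policy can be improved if the provider may choose test times adaptively, use any estimator, and pool samples. Tests are noiseless and instantaneous, and pool sizes are unrestricted. Let $\Delta_1$ and $\Delta_2$ be the fractions of time with an undetected infection and an undetected recovery. For identical people with infection rate $\lambda$ and recovery rate $\mu$, we show that the minimum test rate per person in the large population limit is

$$\frac{F^2}{2\mu\Delta_2}+F\log_2\frac{eF}{2\lambda\Delta_1}+\frac{2\lambda}{3}+o(1),\qquad F=\frac{\lambda\mu}{\lambda+\mu}-\mu\Delta_1-\lambda\Delta_2,$$

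as the two errors tend to zero at any relative speed. Thus, pooling makes the cost of detecting infections logarithmic, while the cost of detecting recoveries stays inversely proportional to the error. Our lower bound holds for every population size and for unequal rates in a bounded range. For the weighted error $\theta\Delta_1+(1-\theta)\Delta_2$ with $0<\theta<1$, in the same limit, the best Poisson policy uses $2\big(1+\sqrt{\theta\mu/((1-\theta)\lambda)}\big)^2$ times the minimum number of tests. Without pooling, only the factor $2$ can be saved.

## I. Introduction

We consider a health care provider who needs to know, at all times, which members of a population are infected. The provider can be wrong in two ways: an infected person may be marked as healthy, and a recovered person may still be marked as infected. Bastopcu and Ulukus [1], [2] introduce this problem, test each person at Poisson times whose rate depends on the last result, and optimize these rates. This leaves open how many tests are necessary. The question is most interesting when samples can be pooled, since one negative result then clears many people at once.

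Later work on Poisson sampling of Markov sources covers general finite-state chains [3] and estimators other than the last sample [4]. Waiting times between queries have been optimized under random delays [5]. In all of these works, a query reads one source. The optimality of periodic inspection for a single exponential lifetime is classical [6].

Pooled testing originates in [7] and is surveyed in [8]. In a static population, binary splitting comes within a constant number of tests per infection of the entropy bound [9], individual testing is optimal at high prevalence [10], and the trade-off between tests and misclassifications has been studied in [11]. Dynamic versions [12]–[14] work in discrete time and focus on finding and isolating new cases of a spreading disease. Closest to our question is timely group updating [15], which minimizes the age of information of a two-stage pooling scheme when all statuses are redrawn independently in each cycle. In our problem, statuses persist, recoveries must be detected, and all adaptive policies are allowed. To our knowledge, the minimum test rate has not been characterized in this setting.

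In this paper, we keep the independent infections and the noiseless, instantaneous tests of the basic model of [1]. We first show that the tests needed for recoveries cannot be shared between people. The same argument gives the exact optimum for individual testing (Theorem 1). Next, we prove our main result, a lower bound for all pooled policies in which the costs of infections and recoveries add up (Theorem 2). We then meet this bound, up to a vanishing number of tests per infection, when the population grows first and the errors then tend to zero (Theorem 3). Finally, we solve the weighted problem of [1] in the same limit (Theorem 4).

## II. System Model

There are $n$ independent people, all healthy at time $0$. Person $i$ has two independent Poisson processes. *Exposures* have rate $\lambda_i$ and set $x_i(t)$ to $1$. *Cures* have rate $\mu_i$ and set $x_i(t)$ to $0$. An exposure that changes $x_i$ is an *infection*, and a cure that changes $x_i$ is a *recovery*. This is the chain of [1]. We write

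$$\kappa_i=\lambda_i+\mu_i,\qquad \pi_i=\lambda_i/\kappa_i,\qquad \gamma_i=\lambda_i\mu_i/\kappa_i .$$

Person $i$ is infected a fraction $\pi_i$ of the time, and infections and recoveries each occur at rate $\gamma_i$. All $\lambda_i,\mu_i$ lie in $[1/B,B]$ for a fixed $B$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $B$. We use $\log$ for $\log_2$, and we drop the index $i$ when the person is fixed.

A *policy* has an independent random seed. From the seed and the earlier results, it selects the time $t_k\ge t_{k-1}$ and the pool $S_k$ of its $k$th test, and it observes $Y_k=\max_{i\in S_k}x_i(t_k)$. A test is *individual* if $|S_k|=1$. The estimate $\hat x_i(t)\in\{0,1\}$ is any measurable function of $t$, the seed, and the results obtained before $t$. If $N(T)$ counts the tests up to time $T$, the test rate is $C=\limsup_{T}\mathbb E[N(T)]/T$, which we assume to be finite.

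Let $\langle f\rangle=\lim_T\frac1T\mathbb E\int_0^Tf(t)\,dt$. The *rate* of a type of event is the limit of its expected count in $[0,T]$ divided by $T$. If these limits do not exist, our lower bounds hold along any sequence of horizons on which the errors converge. We pass to further subsequences as needed. The two errors are

$$\Delta_{i1}=\langle x_i(1-\hat x_i)\rangle,\qquad \Delta_{i2}=\langle(1-x_i)\hat x_i\rangle,$$

and we put $\delta_i=\Delta_{i1}+\Delta_{i2}$. Our formulas use the quantity

$$F_i=\gamma_i-\mu_i\Delta_{i1}-\lambda_i\Delta_{i2}=\big\langle \hat x_i\,(\mu_ix_i-\lambda_i(1-x_i))\big\rangle. \tag{1}$$

We repeatedly use the compensation formula: the points of a Poisson process at which a predictable condition holds occur at the Poisson rate times the fraction of time that the condition holds.

The policy of [1] tests a person at rate $s$ when $\hat x=0$ and at rate $c$ when $\hat x=1$. For $s,c>0$, it is shown there that $(\Delta_1,\Delta_2)=\gamma(c,s)/(\mu c+\lambda s+cs)$. Hence $s=F/\Delta_1$ and $c=F/\Delta_2$, and the person is tested at rate

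$$s\langle1-\hat x\rangle+c\langle\hat x\rangle=\frac{F^2}{\lambda\Delta_1}+\frac{F^2}{\mu\Delta_2}+\frac{\kappa F}{\gamma}. \tag{2}$$

The budget in [1] charges the larger amount $s+c$. We use (2) in our comparisons, so that none of the gain comes from this difference in accounting.

## III. Individual Tests and the Cost of Recoveries

We call a test *decisive* for person $i$ if its pool contains $i$ and all other members are healthy. Its result then equals $x_i$. A negative test is decisive for all of its members, but a positive test is decisive for at most one.

The decisive tests for $i$ divide time into *gaps*. A gap is positive or negative according to the test that starts it, and the first gap is negative. The *age* is the time since the current gap started. We define

$$a(u)=\frac{1-e^{-\kappa u}}{\kappa},\qquad \psi(u)=\frac1{a(u)}\int_0^ua(u')\,du'=\frac{u}{1-e^{-\kappa u}}-\frac1\kappa .$$

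At age $u$, we set $p(t)=\lambda a(u)$ in a negative gap and $p(t)=1-\mu a(u)$ in a positive gap.

**Lemma 1.** *Fix a policy and a person $i$.*

*(a) Given the seed, the entire paths of all other people, and the past up to the start of a gap, the length of the gap and the function $\hat x_i$ on it are determined. At a time $t$ in the gap, $x_i(t)=1$ with conditional probability $p(t)$.*

*(b) For $0<w\le1$, the fraction of time spent in gaps of length at least $w$ is $O(\delta_i/w)$.*

**Proof:** The other paths determine whether a test is decisive for $i$, and they determine its result if it is not. We can therefore run the policy up to the next decisive test without looking at $x_i$. The value of $p(t)$ follows from the strong Markov property. This proves (a).

By (a), $\delta=\langle p(1-\hat x)+(1-p)\hat x\rangle\ge\langle\min\{p,1-p\}\rangle$. At ages of at least $w/2$, this minimum is at least a constant times $w$. Such ages make up at least half of any gap of length at least $w$, which proves (b). ∎

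The function $\psi$ increases from $0$ to $\infty$. For positive errors with $F>0$, we define $\sigma,\tau,R_1,R_2$ by

$$\psi(\sigma)=\frac{\Delta_1}{F},\qquad\psi(\tau)=\frac{\Delta_2}{F},\qquad R_1=\frac{F}{\lambda a(\sigma)},\qquad R_2=\frac{F}{\mu a(\tau)}. \tag{3}$$

If $F\le0$, we set $R_1=R_2=0$. Concavity of $a$ gives $a(u)\le u\le2\psi(u)$, and Taylor expansion gives $1/a(u)=1/(2\psi(u))+2\kappa/3+O(u)$ for small $u$. Thus, for $F>0$,

$$R_2\ge\frac{F^2}{2\mu\Delta_2},\qquad\text{and}\qquad R_2=\frac{F^2}{2\mu\Delta_2}+\frac{2\lambda}3+O(\delta)\ \text{ as }\delta\to0. \tag{4}$$

Symmetric statements hold for $R_1$.

**Theorem 1.** *Fix any $n$ and any positive error targets $(\Delta_{i1},\Delta_{i2})$.*

*(a) Every policy whose errors are at most these targets has $C\ge\sum_iR_{i2}$.*

*(b) Among policies that use only individual tests, the minimum test rate is exactly $\sum_i(R_{i1}+R_{i2})$.*

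**Proof:** For any $\tau>0$, let

$$b=\frac{\kappa^2}{\mu(e^{\kappa\tau}-1-\kappa\tau)},\qquad W=\frac{b(e^{\kappa\tau}-1)}\kappa,\qquad L(\tau)=WF-b\Delta_2 .$$

We first evaluate $L(\tau)$ at the actual errors of the policy. By (1) and Lemma 1,

$$L(\tau)=\langle\hat xg\rangle,\qquad g=W(\mu p-\lambda(1-p))-b(1-p). \tag{5}$$

In a negative gap, $p\le\pi$, so $g\le-b(1-p)$. At age $u$ in a positive gap,

$$g=W\mu e^{-\kappa u}-b\mu a(u)=\frac{\mu b}{\kappa}\big(e^{\kappa(\tau-u)}-1\big). \tag{6}$$

This function is positive exactly when $u<\tau$, and its integral over $[0,\tau]$ is $1$. Therefore, $L(\tau)$ is at most the rate of positive decisive tests. Since $L(\tau)$ decreases in both errors, the same holds at the targets.

Integrating (6) gives $\mu a(\tau)(W-b\psi(\tau))=1$, so $L(\tau)=R_2$ for the $\tau$ in (3). A positive test is decisive for at most one person, and (a) follows.

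By exchanging the two states, the rate of negative decisive tests for $i$ is at least $R_{i1}$. Individual tests are not shared, which gives the lower bound in (b).

To attain it, we use the *periodic policy*: the estimate is the last result, and the next test comes $\sigma$ time units after a negative result and $\tau$ time units after a positive one. Consider a cycle made of one period with $\hat x=0$ and one with $\hat x=1$. These periods contain on average $1/(\lambda a(\sigma))$ and $1/(\mu a(\tau))$ tests, and their mean error times are $\psi(\sigma)$ and $\psi(\tau)$. The mean cycle length is

$$\frac{\sigma}{\lambda a(\sigma)}+\frac{\tau}{\mu a(\tau)}=\frac{1+\mu\psi(\sigma)+\lambda\psi(\tau)}{\gamma}=\frac1F .$$

The renewal reward theorem gives errors $(\Delta_1,\Delta_2)$ and test rate $R_1+R_2$. If $F\le0$, then $\Delta_1/\pi+\Delta_2/(1-\pi)\ge1$, and a random constant estimate meets the targets without tests. ∎

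Since $W\to\infty$ as $\tau\to0$, the proof also shows that a policy with $F_i>0$ has $\Delta_{i2}>0$, and by symmetry $\Delta_{i1}>0$. In the next section, we find what replaces $R_{i1}$ when samples are pooled.

## IV. A Lower Bound for Pooled Tests

We define

$$G_i=F_i\log\frac{eF_i}{2\lambda_i\Delta_{i1}},\qquad \Phi_i=\frac{F_i^2}{2\mu_i\Delta_{i2}}+G_i+\frac{2\lambda_i}{3}, \tag{7}$$

where $G_i$ and the first term of $\Phi_i$ are taken as $0$ if $F_i\le0$.

Let $\mathcal Z$ consist of the seed and all cure processes, and let $Y^T$ be the sequence of results up to time $T$. We study the conditional entropy rate

$$H=\lim_T\frac1TH(Y^T\mid\mathcal Z).$$

Conditioning on the cures separates the two tasks of the provider. We show that detecting infections forces $H$ to be large, while detecting recoveries forces $C-H$ to be large.

### A. The Entropy Needed for Infections

**Lemma 2.** *For every policy and every $0<\eta\le1/2$, we have $H\ge\sum_i\big(G_i-O(\eta+\delta_i/\eta)\big)$.*

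**Proof:** Condition on $\mathcal Z$. The cures of each person divide $[0,T]$ into *blocks* $(s_j,s_j']$. Let $\xi_j$ be the first exposure in block $j$, with $\xi_j=\infty$ if there is none. The $\xi_j$ are independent, $\xi_j$ has density $\lambda e^{-\lambda(t-s_j)}$ on its block, and together they determine $Y^T$. Hence, the entropy of $Y^T$ is at least $\sum_jI(\xi_j;Y^T)$. We bound the contribution of one person. It is nonnegative, so we may assume $G>0$.

Let $\zeta_j$ be the time of the last negative test in block $j$ that contains this person, with $\zeta_j=s_j$ if there is none. Then $\xi_j>\zeta_j$. Let

$$D_j=\{t\in(\zeta_j,s_j']:\hat x(t)=0\},\qquad m_j=|D_j|.$$

We call a block *marked* if it ends with a cure at which $\hat x=1$. All of these objects are functions of $(Y^T,\mathcal Z)$. A marked block is *good* if $\xi_j\in D_j$.

Recoveries with $\hat x=1$ have rate $\gamma-\mu\Delta_1$, and infections with $\hat x=1$ have rate $\lambda\Delta_2$. Thus, the rate $\Gamma$ of good blocks satisfies $F\le\Gamma\le\gamma$. A marked block that is not good contains an exposure or a cure that occurs in the state $(x,\hat x)=(0,1)$. Such blocks have rate at most $\kappa\Delta_2$.

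Let $P_j$ be the law of $\xi_j$. For any kernel $Q_j(\cdot\mid Y^T)$ with a density relative to $P_j$, nonnegativity of relative entropy gives

$$I(\xi_j;Y^T)\ge\mathbb E\log\frac{dQ_j}{dP_j}(\xi_j).$$

For a marked block with $m_j>0$, we take $Q_j=(1-\eta)P_j(\cdot\mid D_j)+\eta P_j(\cdot\mid(\zeta_j,\infty])$. For other blocks, we take $Q_j=P_j(\cdot\mid(\zeta_j,\infty])$. Almost surely,

$$\frac{dQ_j}{dP_j}(\xi_j)\ge e^{\lambda(\zeta_j-s_j)}\times\begin{cases}1,&\text{unmarked block},\\ (1-\eta)/(\lambda m_j),&\text{good block},\\ \eta,&\text{marked block that is not good}.\end{cases} \tag{8}$$

We first treat the exponential factor. The intervals $(s_j,\zeta_j]$ cover all healthy time except for the intervals $(\zeta_j,\min\{\xi_j,s_j'\})$, which contain no decisive test. Those shorter than $\eta$ occupy a fraction at most $\mu\eta$ of the time. The others occupy a fraction $O(\delta/\eta)$ by Lemma 1(b). Since $\lambda(1-\pi)=\gamma$, this factor contributes at least $\gamma\log e-O(\eta+\delta/\eta)$ bits per unit time.

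Next, we bound $m_j$. Condition further on $Y^T$ and on all other $\xi_{j'}$, of all people. The test times and pools are now fixed. Negative results require $\xi_j>\zeta_j$, and each positive result imposes either an upper bound on $\xi_j$ or no condition. Therefore, the conditional density of $\xi_j$ is nonincreasing on $D_j$.

In a good block, the time with an undetected infection is $|D_j\cap(\xi_j,\infty)|$. This is nonincreasing in $\xi_j$, and its mean would be $m_j/2$ if $\xi_j$ were uniform on $D_j$. By Chebyshev's integral inequality, its conditional mean given that the block is good is at least $m_j/2$. Thus, the sum of $m_j$ over good blocks grows at rate at most $2\Delta_1$.

Applying Jensen's inequality to the good blocks in (8), the contribution of this person to $H$ is at least

$$\gamma\log e+\Gamma\log\frac{\Gamma}{2\lambda\Delta_1}-O(\eta+\delta/\eta).$$

Finally, $\gamma\ge\Gamma\ge F$, and $z\log\frac{ez}{2\lambda\Delta_1}$ increases for $z\ge F$ because $G>0$. ∎

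### B. The Additional Tests Needed for Recoveries

Next, we show that tests of total rate about $\sum_iR_{i2}$ contribute almost nothing to $H$. This does not follow from Theorem 1. The provider need not know for whom a positive test is decisive, and it may try to screen healthy people with the test that detects a recovery.

**Lemma 3.** *For every $\epsilon>0$, there is $K=K(\epsilon,B)$ such that every policy satisfies*

$$C-H\ge\sum_i\,(R_{i2}-\epsilon-K\delta_i).$$

**Proof:** We use small parameters $\eta\le1/4$, $w\le1$ and $\tau_0\le1/(2B)$, to be chosen in this order. Put $\ell=\log(1/\eta)$. For each person, fix any $\tau_i\le\tau_0$, and let $b_i$, $g_i$ and $L_i=L_i(\tau_i)$ be as in (5).

We introduce an auditor, who exists only in the analysis and does not affect the policy. Person $i$ has an independent Poisson audit clock of rate $\nu_i=1/(\eta\tau_i)$, and a *tag* which is free, confirmed or pending. Everyone is initially free, and the tags change as follows.

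- If the clock rings while $i$ is free and $\hat x_i=1$, the auditor records $x_i$. If this audit is positive, $i$ becomes confirmed.
- A confirmed person becomes pending at their next cure.
- A pending person becomes free just after the first test that contains this person and no confirmed person, or after $w$ time units, whichever comes first.

Confirmed people are always infected. We call a test with a pending member and no confirmed member a *release test*. A recovery of $i$ is *clean* if $i$ is confirmed when it occurs, stays healthy while pending, and is freed by a negative release test in which $i$ is the only pending member. We use the following rates:

- $z_i$, for recoveries of $i$ that are not clean;
- $v_i$, for positive decisive tests for $i$ at which $i$ is confirmed;
- $q_i^+$ and $q_i^-$, for positive and negative audits of $i$;
- $U$, for tests with at least two infected members, at least one of whom is confirmed.

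There is at most one positive audit per infection, so $q_i^+\le\gamma_i$.

*Step 1: Encoding the results.* Given $\mathcal Z$ and the audit clocks, we list the results of all tests and audits up to time $T$ in chronological order. The earlier entries determine the tags, the next test or audit, and whether the list has ended. We assign probabilities to the next entry as follows. A test with a confirmed member is positive with probability $1$. A release test is negative with probability $1-\eta$. Any other test is positive with probability $1/2$. An audit is positive with probability $1-\eta$.

The clocks are independent of $(Y^T,\mathcal Z)$, so $H(Y^T\mid\mathcal Z)$ is at most the expected logarithmic loss of this assignment. Tests with a confirmed member have rate $U+\sum_iv_i$. Negative release tests have rate at least $\sum_i(\gamma_i-z_i)$, and positive release tests have rate at most $\sum_iz_i$. Comparing the loss with one bit per test, and using $-\log(1-\eta)\le2\eta$, we obtain

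$$C-H\ge U+\sum_i\big(v_i+\gamma_i-O(\eta)-(\ell+1)z_i-\ell q_i^-\big). \tag{9}$$

*Step 2: Confirmed people are tested often.* Fix a person. We call a time *young* if it has age at most $2\tau$ in a positive gap. At all other times, $g\le-b(1-p)/2$. In a positive gap, this holds because the ratio of $W\mu e^{-\kappa u}$ to $b\mu a(u)$ is $(e^{\kappa\tau}-1)/(e^{\kappa u}-1)\le1/2$ for $u\ge2\tau$. Let $y$ be the fraction of time that is not young and has $(x,\hat x)=(0,1)$.

For a positive gap, let $\phi$ and $d$ be the integrals of $\hat xg$ and $\hat x$ over its part of age at most $\tau$. By (5) and Lemma 1, the sum of $\phi$ over positive gaps grows at rate at least $L+by/2$. By (6), $g\le\kappa+2/\tau\le3/\tau$, so

$$0\le\phi\le\min\{1,3d/\tau\}.$$

Gaps that start with the person confirmed contribute at most $v$. At the start of any other positive gap, the person is infected and is free just after the test. Under the conditioning of Lemma 1, with the past of the audits included, $d$ and $\phi$ are determined. The gap then contains a positive audit with probability at least

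$$e^{-\mu\tau}(1-e^{-\nu d})\ge e^{-\mu\tau}\big(1-e^{-\phi/(3\eta)}\big)\ge e^{-\mu\tau}(1-3\eta)\phi ,$$

where the last step uses concavity in $\phi$. Since $q^+\le\gamma$, these gaps contribute at most $\gamma+O(\eta+\tau)$. Therefore,

$$v_i+\gamma_i\ge L_i+b_iy_i/2-O(\eta+\tau_0). \tag{10}$$

*Step 3: Negative audits.* At a young time when the person is healthy, the last recovery occurred at most $2\tau$ earlier, and there has been no decisive test since. If this recovery is clean, the person is still pending and cannot be audited. Hence,

$$q_i^-\le\nu_i(y_i+2\tau_iz_i)=\nu_iy_i+2z_i/\eta .$$

Since $b_i\sim2/(\mu_i\tau_i^2)$, we have $\ell\nu_i\le b_i/2$ once $\tau_0$ is small enough. With $M=\ell+1+2\ell/\eta$, (9) and (10) give

$$C-H\ge U+\sum_i\big(L_i-O(\eta+\tau_0)-Mz_i\big). \tag{11}$$

*Step 4: Pending people are tested much less often than confirmed people.* Let $\omega=e^{Bw}-1$. Let $\mathcal P$ be a property of a test containing $i$ that depends only on the states and tags of the other members just before the test. We claim that

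$$\text{rate}(\mathcal P,\ i\text{ pending})\le\omega\cdot\text{rate}(\mathcal P,\ i\text{ confirmed}). \tag{12}$$

Consider a positive audit of $i$ at time $t_0$, and condition on everything except the cures of $i$ after $t_0$. The time $\rho$ to the next cure is exponential with rate $\mu_i$. The fictitious run in which $i$ is never cured again is now deterministic.

The real and fictitious runs are identical before the cure. During the pending period that follows, every test before the one that frees $i$ either omits $i$ or contains another confirmed person. Such a test has the same result, and the same effect on the other tags, in both runs. Thus, the two runs select the same tests and have the same tags for all other people, up to and including the selection of any test that frees $i$.

A test at time $t_0+u$ in the fictitious run occurs in the real confirmed period with probability $e^{-\mu_iu}$. It occurs in the real pending period only if $u-w\le\rho<u$, which has probability at most $\omega e^{-\mu_iu}$. Summing over the tests with property $\mathcal P$ up to time $T$, and then over positive audits, proves (12).

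*Step 5: Most recoveries are clean.* A recovery that is not clean falls into one of four cases.

1. The person is not confirmed. Time spent infected and unconfirmed has $\hat x=0$, or is free with $\hat x=1$, or is pending. This case therefore has rate at most $\mu(\Delta_1+q^+/\nu+\gamma w)=O(\delta+\tau_0+w)$.
2. An exposure occurs during the pending period. This has rate at most $\lambda\gamma w$.
3. The pending period lasts $w$ time units. It then contains no decisive test, so this has rate $O(\delta/w^2)$ by Lemma 1(b).
4. The person is freed by a release test in which another member is infected or pending.

For the last case, we apply (12) three times and sum over $i$. Let $U'$ be the rate of tests with exactly one confirmed member and at least one pending member. The property "no other member is confirmed and some other member is infected" gives a total rate of at most $\omega U$. The property "no other member is confirmed and some other member is pending" gives at most $\omega U'$. The property "exactly one other member is confirmed" gives $U'\le2\omega U$. Altogether,

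$$\sum_iz_i\le(\omega+2\omega^2)U+\sum_iO(w+\tau_0+\delta_i/w^2). \tag{13}$$

*Step 6: Choice of parameters.* We choose $\eta$ small, which fixes $M$. We then choose $w$ so that $Mw$ is small and $M(\omega+2\omega^2)\le1$. Finally, we choose $\tau_0$ so that $M\tau_0$ is small and Step 3 applies. From (11) and (13),

$$C-H\ge\sum_i(L_i-\epsilon-K\delta_i).$$

If $F_i>0$ and the $\tau$ in (3) is at most $\tau_0$, we take it as $\tau_i$, and then $L_i=R_{i2}$. Otherwise, we take $\tau_i=\tau_0$. In that case $F_i<\gamma_i/2$ or $\Delta_{i2}>\gamma_i\psi(\tau_0)/2$, so $\delta_i$ is bounded below by a positive constant. Also, $R_{i2}-L_i$ is bounded above. Both constants depend only on $\tau_0$ and $B$, so increasing $K$ completes the proof. ∎

### C. The Combined Bound

**Theorem 2.** *For every $\epsilon>0$ and $B\ge1$, there is $K=K(\epsilon,B)$ with the following property. For every $n$ and all rates in $[1/B,B]$, the test rate and the errors of every pooled policy satisfy*

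$$C\ge\sum_{i=1}^n\big(\Phi_i-\epsilon-K(\Delta_{i1}+\Delta_{i2})\big).$$

**Proof:** Add the bounds of Lemmas 2 and 3, with sufficiently small $\eta$ and with $\epsilon/2$ in place of $\epsilon$. For small $\delta_i$, use the expansion in (4). For the remaining people, use the inequality in (4) and absorb $2\lambda_i/3$ into $K\delta_i$. ∎

In the next section, we show that all three terms of $\Phi_i$ are tight.

## V. A Pooled Policy That Meets the Lower Bound

We use the periodic policy of Theorem 1 with one change: people marked as healthy who are due at the same time are screened by group testing. This requires a static procedure whose excess over the entropy is a vanishing number of tests per infection. We include a proof for completeness and claim no novelty for this auxiliary fact. The idea of searching two infected sets jointly is due to Chang and Hwang [16].

**Lemma 4.** *For every $\epsilon>0$ and every sufficiently small $p$, there is a constant $c(p,\epsilon)$ such that any number $m$ of people, independently infected with probability $p$, can be classified without error using at most $mp\,(\log(e/p)+\epsilon)+c(p,\epsilon)$ tests on average.*

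**Proof:** Fix an integer $k>\max\{1,4/\epsilon\}$. Split the people evenly into $k$ queues, and extend each queue indefinitely with simulated people. In each round, we find the first infected person in every queue and remove everyone up to and including that person.

Let $J$ be the position of the first infected person in a queue, and let $\beta=-\ln(1-p)\ge p$. We draw $f\in[0,1)$ independently, with density proportional to $e^{-\beta f}$. Then $V=e^{-\beta(J-1+f)}$ is uniform on $(0,1)$. Since $f$ is known, asking whether $V$ exceeds a threshold takes one test on a prefix of the queue. The OR of two such questions, for two queues, also takes one test. The position $J$ is known once $V$ is confined to an interval $I$ with $|I|\le\beta\inf I$.

We maintain an interval $I_j$ containing $V_j$ for each queue, initially $(0,1)$, and we use two operations. The first is bisection. The second, for $j<k$, asks whether $V_j$ is in the top quarter of $I_j$ or $V_k$ is in the top third of $I_k$. If so, it then asks whether $V_j$ is in the top quarter of $I_j$. Its outcomes are:

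| Probability | Tests | Factor on the length of $I_j$ | Factor on the length of $I_k$ |
|---|---|---|---|
| $1/2$ | $1$ | $3/4$ | $2/3$ |
| $1/4$ | $2$ | $1/4$ | $1$ |
| $1/4$ | $2$ | $3/4$ | $1/3$ |

After each operation, $(V_1,\dots,V_k)$ is uniform on $\prod_jI_j$ given the answers, and the number of tests used in the round is $\sum_j\log(1/|I_j|)$. A round has three phases.

1. Bisect each $I_j$ until $|I_j|\le(\inf I_j)/k$. Let $l_j$ be its left endpoint at this moment, so that $l_j\le V_j\le(1+1/k)l_j$.
2. For each $j<k$, repeat the second operation until the fractional part of $\log(\beta l_j/|I_j|)$ is at most $1/k$.
3. Bisect each $I_j$ until $|I_j|\le\beta l_j$.

Since $\log3$ is irrational, the second phase needs a number of factors $3/4$ that is bounded in terms of $k$ alone. Each operation supplies one with probability $3/4$. The first phase uses at most $\log((k+1)/V_j)+1$ tests on queue $j$. Thus, the number $N_0$ of tests in the first two phases has a second moment bounded uniformly in $p$.

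Bisection preserves the fractional part in the second phase. Hence, the final intervals satisfy

$$\log\frac1{|I_j|}\le\log\frac1{\beta l_j}+\epsilon_j+\Big(N_0-\log\frac1\beta\Big)^+,$$

where $\epsilon_j=1/k$ for $j<k$ and $\epsilon_k=1$. The last term covers an interval that was already short enough before the third phase, and its mean vanishes as $p\to0$. Since $\mathbb E\log(1/V_j)=\log e$, a round uses at most $k\log(e/p)+4$ tests on average when $p$ is small.

The rounds are independent and identically distributed. The number needed is a stopping time, and it is at most one plus the largest number of infected real people in a queue. For fixed $p$ and $k$, its mean is at most $mp/k+O(\sqrt m)$. Wald's identity and $4/k<\epsilon$ give the result. ∎

For identical people, let $C_n^*$ be the infimum of the test rates of policies under which each of the $n$ people has errors at most $(\Delta_1,\Delta_2)$. This sequence is subadditive, so $R^*(\Delta_1,\Delta_2)=\lim_nC_n^*/n$ exists.

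**Theorem 3.** *Fix $\lambda,\mu>0$. As $(\Delta_1,\Delta_2)\to(0,0)$ through positive values, with no restriction on their ratio,*

$$R^*(\Delta_1,\Delta_2)=\frac{F^2}{2\mu\Delta_2}+F\log\frac{eF}{2\lambda\Delta_1}+\frac{2\lambda}{3}+o(1).$$

**Proof:** Near the origin, $\Phi$ decreases in both errors, so Theorem 2 gives the lower bound.

For the upper bound, the map from the errors to $(\sigma,\tau)$ in (3) is a homeomorphism. We can thus lower the targets slightly, changing $\Phi$ by an arbitrarily small amount, so that $\sigma$ and $\tau$ are multiples of some $h>0$. All tests of the periodic policy then occur at multiples of $h$.

People marked as infected are tested individually, at rate $R_2$ per person. Given the earlier results, the people marked as healthy who are due at a given time are independently infected with probability $p=\lambda a(\sigma)$. We classify them by Lemma 4. This produces the same estimates as individual tests, so the errors are unchanged.

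Each person is screened at rate $R_1=F/p$. Therefore,

$$\frac Cn\le R_2+F\Big(\log\frac ep+\epsilon\Big)+\frac{c(p,\epsilon)}{nh}.$$

We let $n\to\infty$, and use (4) together with $p=(2\lambda\Delta_1/F)(1+O(\sigma))$. ∎

A large population is necessary here, because the proof of Theorem 1 shows that every pooled policy has $C\ge\max_iR_{i1}$.

## VI. Optimization of the Weighted Error

In this section, we return to the objective of [1], which is

$$\frac1n\sum_{i=1}^n\big(\theta\Delta_{i1}+(1-\theta)\Delta_{i2}\big).$$

We fix $0<\theta<1$ and a finite list of pairs $(\lambda,\mu)$. The population consists of copies of this list, and a bar denotes the average over the list. Let $r^*(\Delta)$ be the minimum test rate per person that keeps the objective at most $\Delta$, in the limit of many copies. Let $r_{\rm ind}(\Delta)$ and $r_{\rm Poi}(\Delta)$ be the same quantity for individual testing and for the Poisson policies of [1]. We define

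$$A=\frac{1-\theta}{2}\Big(\overline{\gamma/\sqrt\mu}\Big)^2,\qquad A_{\rm Poi}=\Big(\sqrt\theta\;\overline{\gamma/\sqrt\lambda}+\sqrt{1-\theta}\;\overline{\gamma/\sqrt\mu}\Big)^2 .$$

**Theorem 4.** *In this setting, as $\Delta\to0$, we have $r_{\rm Poi}(\Delta)\sim A_{\rm Poi}/\Delta$, $r_{\rm ind}(\Delta)\sim A_{\rm Poi}/(2\Delta)$, and*

$$r^*(\Delta)=\frac A\Delta+\overline{\gamma\log\frac{e^2\theta A\ln2}{2\lambda\Delta^2}}+\overline{\Big(\frac{2\lambda}3-\frac{\gamma\lambda}\mu\Big)}+o(1). \tag{14}$$

**Proof:** Consider a Poisson policy with objective at most $\Delta$. Untested people have $F=0$, so (2) and the Cauchy–Schwarz inequality give

$$\frac Cn\,\Delta\ge\Big(\frac1n\sum_iF_i\big(\sqrt{\theta/\lambda_i}+\sqrt{(1-\theta)/\mu_i}\big)\Big)^2=A_{\rm Poi}-o(1).$$

Equality holds asymptotically when $(\Delta_{i1},\Delta_{i2})$ is a common multiple of $\big(\gamma_i/\sqrt{\theta\lambda_i},\,\gamma_i/\sqrt{(1-\theta)\mu_i}\big)$. The same argument, with Theorem 1(b) and (4), gives $r_{\rm ind}$.

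For the lower bound in (14), we define

$$\Omega_i(\alpha_1,\alpha_2)=\log\frac{e^2\alpha_1\ln2}{2\lambda_i}+\sqrt{\frac{2\alpha_2}{\mu_i}} .$$

Minimizing separately over $\Delta_{i1}/F_i$ and $\Delta_{i2}/F_i$ gives

$$\Phi_i+\alpha_1\Delta_{i1}+\alpha_2\Delta_{i2}\ge F_i\,\Omega_i(\alpha_1,\alpha_2)+2\lambda_i/3. \tag{15}$$

This also holds for $F_i\le0$ when $\Omega_i\ge0$. Let $\Lambda=A/\Delta^2$ and $\Omega_i^0=\Omega_i(\theta\Lambda,(1-\theta)\Lambda)$. With $K$ from Theorem 2, we choose

$$\alpha_1=\theta\Lambda-K-\mu_i\Omega_i^0,\qquad\alpha_2=(1-\theta)\Lambda-K-\lambda_i\Omega_i^0 .$$

For small $\Delta$, both are positive, and $\Omega_i(\alpha_1,\alpha_2)=\Omega_i^0-\lambda_i/\mu_i+o(1)$ lies in $[0,\Omega_i^0]$. Substituting (1) in (15), we get

$$\Phi_i-K\delta_i+\Lambda\big(\theta\Delta_{i1}+(1-\theta)\Delta_{i2}\big)\ge\gamma_i\Omega_i^0-\frac{\gamma_i\lambda_i}{\mu_i}+\frac{2\lambda_i}3+o(1),$$

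uniformly in the errors. We average over $i$ and apply Theorem 2. The square root terms of $\gamma_i\Omega_i^0$ average to $2A/\Delta$, and $\Lambda\Delta=A/\Delta$. Since $\epsilon$ is arbitrary, the lower bound follows.

For the upper bound, we apply Theorem 3 to each class with the targets

$$\Delta_{i1}=\frac{\gamma_i}{\theta\Lambda\ln2},\qquad\Delta_{i2}=\Big(1-\frac{\bar\gamma}{\Lambda\Delta\ln2}\Big)\frac{\gamma_i}{\sqrt{2\mu_i(1-\theta)\Lambda}} .$$

Their weighted average is exactly $\Delta$. At these targets,

$$\overline{F^2/(2\mu\Delta_2)}=\frac A\Delta+\bar\gamma\log e-\overline{\gamma\lambda/\mu}+o(1),\qquad G_i=\gamma_i\log\frac{e\theta\Lambda\ln2}{2\lambda_i}+o(1).$$

Averaging $\Phi_i$ gives (14). ∎

For identical people, the largest possible improvement over the policy of [1] is therefore

$$\lim_{\Delta\to0}\frac{r_{\rm Poi}(\Delta)}{r^*(\Delta)}=2\left(1+\sqrt{\frac{\theta\mu}{(1-\theta)\lambda}}\right)^2. \tag{16}$$

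The factor $2$ comes from regular test times, and the rest comes from pooling.

## VII. Numerical Results

We take $\lambda=0.001$ and $\mu=0.1$ per day, which corresponds to a prevalence of about one percent. Each row below fixes the two errors through $\sigma$ and $\tau$ in (3). The entries are values of $C/(nF)$, the number of tests per detected infection. The Poisson and individual columns are exact up to rounding. The pooled column is the formula of Theorem 3 without its $o(1)$ term.

| $\sigma$ (days) | $\tau$ (days) | Poisson [1] | Best individual | Pooled formula |
|---|---|---|---|---|
| 1 | 1 | 2,089 | 1,062 | 21.9 |
| 0.1 | 1 | 20,088 | 10,061 | 25.2 |
| 0.01 | 1 | 200,088 | 100,061 | 28.6 |
| 1 | 0.1 | 2,269 | 1,152 | 111.9 |
| 1 | 0.01 | 4,069 | 2,052 | 1,011.9 |

In the pooled column, detecting infections a hundred times faster costs fewer than seven additional tests per infection. Detecting recoveries a hundred times faster costs about a thousand. For $\theta=1/2$, the limiting gain in (16) is $242$.

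## VIII. Conclusion and Discussion

We studied how many tests are needed to track independent infections and recoveries with noiseless, instantaneous tests. For individual testing, we found the exact minimum at all error levels. For pooled testing, we proved a lower bound for every population size. We matched it up to a vanishing number of tests per infection for large populations and small errors. In this limit, it is optimal to screen people marked as healthy in pools and to retest people marked as infected individually at regular intervals.

Our lower bounds remain valid when pool sizes are limited, when results are delayed, and when results pass through the false positive and false negative channel of [1], since our provider can simulate each of these restrictions. We do not claim that the bounds are tight in those cases. The exact pooled test rate at fixed positive errors also remains open.
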